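# Balanced Retail Planning with Ample Capacities: A Sharp Threshold Between Accuracy and Time Under the Satisfiability Hypothesis

Claude

*Autonomous unpublished manuscript*

We study how much computation is needed to guarantee a given suboptimality gap in the retail planning problem of Georgiadis and Rajaram (2013), where each of $I$ suppliers charges one setup cost per product and another per demand zone. We assume finitely supported demands and no minimum throughputs. An instance is $\kappa$-balanced if, after scaling for zone and product size, all product–zone costs lie within a factor $\kappa$. Let $\rho$ solve $\rho=1+(\kappa-1)e^{-\rho}$. With ample capacities, standard rounding attains every approximation ratio above $\rho$ in polynomial time. Our main result is that every ratio below $\rho$ requires time $2^{I^{2-o(1)}}$, under the hypothesis that 3SAT requires randomized time $2^{n^{1-o(1)}}$. We match the exponent 2 with a randomized algorithm that, on balanced instances with arbitrary capacities, attains any fixed ratio above 1 in time $2^{O(I^2)}$ times a polynomial.

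*Key words:* retailing; facility location; setup costs; stochastic demand; hardness of approximation

## 1. Introduction

A chain that sells its own brands must decide which suppliers to hire, which products each will make, and which stores each will ship to. The last two decisions are intertwined, because a store can obtain a product from a supplier only if both the product and the shipping lane have been set up there. Georgiadis and Rajaram (2013) combine these decisions with newsvendor inventory costs in the retail planning problem (RPP). They prove strong NP-hardness and develop a heuristic whose gap averages 3.4% on random instances. They leave further reduction of this gap to future research.

We ask which gaps can be guaranteed, and how quickly. A chain typically has far fewer suppliers than product–store pairs, so we measure effort by the number of suppliers $I$. One might hope that time $2^{O(I)}$, enough to examine every set of suppliers, would improve on the guarantees available in polynomial time. For balanced instances with ample capacities, we show under a complexity hypothesis that it does not.

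Consider $\kappa$-balanced instances with ample capacities, finitely supported demands, and no minimum throughputs, as defined in section 2. For rational $\kappa>1$, let $\rho(\kappa)>1$ be the unique solution of

$$\rho=1+(\kappa-1)e^{-\rho}.\tag{1}$$

Up to polynomial factors, the time needed to guarantee a fixed ratio $\gamma$ is as follows.

| Ratio | Time sufficient | Time necessary, under the hypothesis SH of section 2 |
|---|---|---|
| $\gamma>\rho(\kappa)$ | polynomial | — |
| $1<\gamma<\rho(\kappa)$ | $2^{O(I^2)}$, randomized | $2^{I^{2-o(1)}}$ |

Three insights follow, under the same assumptions. First, a slight improvement on linear programming takes the same power of $I$ in the exponent as a 3.4% guarantee. Second, supplier selection is not the bottleneck, as hiring a supplier is free in our hard instances. Third, the threshold depends on the same supplier charging both kinds of setup. If each charges only one kind, then for $\kappa=2$ the ratio $6/5$ is attainable in time $2^{O(I)}$, whereas $\rho(2)\approx1.278$.

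This study is related to the literature on covering and facility location. Building on Feige (1998), Guha and Khuller (1999) obtain the hardness threshold $\rho(3)\approx1.463$ for facility location, and Equation (1) is their trade-off. Their instances are solved exactly by enumerating the $2^I$ sets of facilities, so that approach cannot give a lower bound beyond $2^I$. Mizutani (2025) obtains the ratio $I/2$ for allocation with general monotone submodular costs. His matching hardness result imposes no balance condition.

The study is also related to free games, in which two players answer independent questions. Here the players correspond to zones and products. Aaronson et al. (2014) show that such games have a quadratic exponent of the kind above; see also Manurangsi and Raghavendra (2016) and Golowich (2026). Those lower bounds use general payoff tables, while an RPP cost depends only on the best supplier common to a zone and a product. Our contribution is a reduction that achieves the exact covering threshold and the quadratic exponent simultaneously. It places a zone and a product at opposite ends of a random walk and lets suppliers represent the vertices along it. Given any one of these vertices, the two ends are independent, so the double setup forces them to agree on a choice made for that vertex alone.

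Section 2 states the model. Section 3 proves the lower bound, and section 4 gives the algorithms. Section 5 draws out the computational implications, and section 6 concludes.

## 2. Model Formulation

We write $I,J,K$ for the sets of suppliers, zones, and products, and also for their sizes. A pair $(j,k)$ is a *cell*.

**Parameters:**

- $f_i$, $d_{ik}$, $e_{ij}$: costs of hiring supplier $i$, setting up product $k$ there, and opening its lane to zone $j$.
- $c_{ijk}$, $\alpha_{ijk}>0$: cost and capacity use per unit shipped.
- $U_i$: capacity of supplier $i$.
- $\xi_{jk}\ge0$, $h_{jk}$, $p_{jk}$: random demand, unit overstock cost, and unit understock cost.

**Decision variables:**

- $z_i,w_{ik},v_{ij}\in\{0,1\}$: hiring, product setup, and lane setup.
- $x_{ijk}\ge0$: quantity shipped.

With $S_{jk}(y)=\mathbb E[h_{jk}(y-\xi_{jk})^++p_{jk}(\xi_{jk}-y)^+]$, the RPP is

$$Z_P=\min\ \sum_i f_iz_i+\sum_{i,k}d_{ik}w_{ik}+\sum_{i,j}e_{ij}v_{ij}+\sum_{i,j,k}c_{ijk}x_{ijk}+\sum_{j,k}S_{jk}\Big(\sum_i x_{ijk}\Big)$$

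subject to

$$\sum_{j,k}\alpha_{ijk}x_{ijk}\le U_iz_i,\qquad \sum_j\alpha_{ijk}x_{ijk}\le U_iw_{ik},\qquad \sum_k\alpha_{ijk}x_{ijk}\le U_iv_{ij}.$$

Throughout, minimum throughputs are zero, as in the experiments of Georgiadis and Rajaram (2013). All data are nonnegative rationals, and each demand has an explicitly listed finite support. Let $Y_{jk}$ be that support together with 0. Then $S_{jk}$ is convex and piecewise linear with breakpoints in $Y_{jk}$, and stocking more than $\max Y_{jk}$ is never useful.

Define the cost of leaving a cell empty and the cost of serving it from supplier $i$ by

$$q_{0jk}=S_{jk}(0),\qquad q_{ijk}=\min_{y\in Y_{jk}}\{c_{ijk}y+S_{jk}(y)\}.$$

Supplier $i$ is *available* to the cell if $z_i=v_{ij}=w_{ik}=1$. Capacities are *ample* if $U_i\ge\sum_{j,k}\alpha_{ijk}\max Y_{jk}$ for all $i$. In that case, each cell costs the minimum of $q_{0jk}$ and the available $q_{ijk}$.

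An instance is *$\kappa$-balanced* if it comes with positive weights $a_j,b_k$ such that

$$a_jb_k\le q_{ijk}\le q_{0jk}\le\kappa a_jb_k\qquad\forall i,j,k.\tag{2}$$

The weights can be read as store sizes and product volumes. Setup costs are unrestricted.

Our reduction is unconditional. To convert it into a time bound, we use a randomized form of the satisfiability hypothesis of Stearns and Hunt (1990); see also MIT Hardness Group et al. (2026). We do not assume the stronger exponential time hypothesis.

**Hypothesis SH.** *For no $\zeta>0$ can a bounded-error randomized algorithm decide 3SAT formulas of size $n$ in time $2^{O(n^{1-\zeta})}$.*

## 3. Reduction and Lower Bounds

The main result encodes a formula of size $n$ using roughly $\sqrt n$ suppliers.

**Proposition 1.** *Fix a rational $\kappa>1$ and $1<\gamma<\rho(\kappa)$. There are a constant $C$ and a deterministic polynomial-time algorithm that maps each 3SAT formula of sufficiently large size $n$ to a number $Z^*$ and a $\kappa$-balanced instance with ample capacities, such that:*

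1. *$I,J,K\le\sqrt n(\log n)^C$;*
2. *$Z_P\le Z^*$ if the formula is satisfiable, and $Z_P>\gamma Z^*$ otherwise;*
3. *$f_i=0$, $\alpha_{ijk}=1$, all cells have the same function $S_{jk}$, and all cost coefficients are at most $C$.*

We prepare for the proof with three lemmas.

### 3.1. Constraint Graphs

A *constraint graph* is a bipartite multigraph with a finite label set $\Sigma$ and a set of allowed label pairs on each edge. Its *value* is the largest fraction of edges satisfied by a labeling of the vertices.

We use Theorem 1.2 of Bafna et al. (2024). For every $\delta>0$, it gives a polynomial-time map from 3SAT formulas of size $n$ to constraint graphs of size $n(\log n)^{O_\delta(1)}$ with $|\Sigma|=O_\delta(1)$. The value is 1 for satisfiable formulas and at most $\delta$ for the others. The following regularization is standard and goes back to Papadimitriou and Yannakakis (1991).

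**Lemma 1.** *In this theorem, the graph can be taken to be $D$-regular with $D=O_\delta(1)$, and its number of vertices $N\ge n$ can be taken to be a power of two.*

**Proof.** For every $\lambda>0$ there is a degree $D_0$ for which regular multigraphs of every size, with nontrivial normalized eigenvalues at most $\lambda$ in absolute value, can be built in polynomial time. Place such an expander on the set of edges at each vertex.

Create a left and a right copy of every edge $e$. For each neighbor $e'$ of $e$ in its left expander and each neighbor $e''$ in its right expander, join the left copy of $e'$ to the right copy of $e''$ using the constraint of $e$. The new graph is $D_0^2$-regular, and value 1 is preserved.

Given a labeling of the new graph, let $\mu_u$ be the distribution of labels among the copies at an old vertex $u$. Let $\mu_{u,e}$ be their distribution among the expander neighbors of $e$. The eigenvalue bound, applied to the indicator of each label, gives $\mathbb E_e\|\mu_{u,e}-\mu_u\|_1\le\lambda|\Sigma|$. Labeling the old vertices independently from the $\mu_u$ shows that the new value is at most $\delta+2\lambda|\Sigma|$ in the unsatisfiable case. Take $\lambda=\delta/(2|\Sigma|)$.

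If this graph has $N_0$ vertices, let $N$ be the least power of two that is at least $\max\{n,N_0/\delta\}$. Take $\lfloor N/N_0\rfloor$ disjoint copies. Pair the remaining vertices and join each pair by $D_0^2$ unconstrained edges. The value is now at most $3\delta$ in the unsatisfiable case, and we rescale $\delta$. □

### 3.2. A Covering Test Along Random Walks

Fix a regular constraint graph and an integer $r\ge2$. A *view* at a vertex $u$ is a labeling of the ball of radius $r$ around $u$ that satisfies all edges inside the ball. A *token* is a triple $(l,u,\beta)$, where $l\in\{1,\dots,r\}$ and $\beta$ is a view at $u$.

A *test* consists of a walk $u_1,\dots,u_r$, including its edges, and a function $H:\Sigma^r\to\{1,\dots,r\}$. The *trace* of a view $\beta$ at $u_l$ is $(\beta(u_1),\dots,\beta(u_r))$. The test *accepts* the token $(l,u_l,\beta)$ if $H$ maps this trace to $l$.

Views along walks come from the graph powering of Dinur (2007), and $H$ is Feige's (1998) extension of the gadget of Lund and Yannakakis (1994). The positions of the walk play the role of the layers in Dinur et al. (2005), without the polynomial growth in size of that construction.

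A *strategy* assigns to each vertex $u$ two distributions, $\mathcal A(u)$ and $\mathcal B(u)$, over sets of tokens. Draw a uniformly random test, and then draw $A\sim\mathcal A(u_1)$ and $B\sim\mathcal B(u_r)$ independently. The strategy *misses* if $A\cap B$ contains no accepted token. Put $A_l=\{\beta:(l,u_l,\beta)\in A\}$, and define $B_l$ likewise. The strategy's *spend* is

$$t=\frac1{2r}\sum_{l=1}^r\mathbb E\big(|A_l|+|B_l|\big).$$

**Lemma 2.** *For all $r\ge2$ and $T,\eta>0$ there is $\delta>0$, independent of $\Sigma$ and $D$, with the following property. If the graph has value at most $\delta$, then every strategy with spend $t\le T$ misses with probability at least $(1-1/r)^{rt}-\eta$.*

**Proof.** Let $C_l=A_l\cap B_l$. A *collision* occurs if, for some $l\ne l'$, a view in $C_l$ and a view in $C_{l'}$ have the same trace.

Condition on the walk, $A$, and $B$, and suppose there is no collision. Each trace that appears then belongs to a single position, and $H$ avoids that position independently with probability $1-1/r$. The conditional probability of a miss is therefore at least $(1-1/r)^{\sum_l|C_l|}$. Since $\mathbb E\sum_l|C_l|\le rt$, Jensen's inequality gives

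$$\Pr(\text{miss})\ge(1-1/r)^{rt}-\Pr(\text{collision}).\tag{3}$$

We next confine $C_l$ to a short list that depends only on $l$ and $u_l$. For $\theta>0$, let

$$P_l(u)=\{\beta:\Pr(\beta\in A_l\mid u_l=u)\ge\theta\}.$$

Given $u_l$, the endpoints $u_1$ and $u_r$ are independent by the Markov property. Hence so are $A_l$ and $B_l$, and

$$\mathbb E\,|C_l\setminus P_l(u_l)|\le\theta\,\mathbb E|B_l|.$$

Also $\mathbb E|P_l(u_l)|\le\mathbb E|A_l|/\theta$, so $\Pr(|P_l(u_l)|>\theta^{-2})\le\theta\,\mathbb E|A_l|$. Replace every list longer than $\theta^{-2}$ by the empty list. Summing over $l$, we find that $C_l\subseteq P_l(u_l)$ for all $l$, except with probability at most $2rT\theta$.

Fix $l<l'$, and let $\pi$ be the probability that some $\beta\in P_l(u_l)$ and $\beta'\in P_{l'}(u_{l'})$ have the same trace. For such a pair, $\beta'(u_{l+1})=\beta(u_{l+1})$. Thus the labels $\beta(u_l)$ and $\beta'(u_{l+1})$ satisfy the $l$th edge of the walk. Define two random labelings, with independent choices at all vertices and an arbitrary label when a list is empty:

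- For $\phi(u)$, choose $\beta\in P_l(u)$ uniformly and output $\beta(u)$.
- For $\psi(u')$, walk $l'-l-1$ random steps from $u'$ to $u''$, choose $\beta'\in P_{l'}(u'')$ uniformly, and output $\beta'(u')$.

For a uniformly random oriented edge $(u,u')$, the joint law of this edge and $u''$ is that of the $l$th edge of the walk and $u_{l'}$. Hence $(\phi(u),\psi(u'))$ satisfies the edge with probability at least $\theta^4\pi$. Use $\phi$ on a randomly chosen side of the bipartition and $\psi$ on the other. This labeling satisfies an expected fraction of at least $\theta^4\pi$ of the edges, so $\pi\le\delta\theta^{-4}$.

It follows that $\Pr(\text{collision})\le2rT\theta+r^2\delta\theta^{-4}$. Take $\theta=\eta/(4rT)$ and $\delta=\eta\theta^4/(2r^2)$, and apply (3). □

### 3.3. Fitting the Tests into a Balanced Instance

Most pairs of vertices are not joined by a short walk, whereas nearly every cell must hold a test. We therefore group the vertices into blocks. This is a partition version of birthday repetition (Aaronson et al. 2014, Babichenko et al. 2016).

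**Lemma 3.** *Let the graph be as in Lemma 1, let $N^{-1/2}\le\eta<1$, and let $M$ be the largest power of two not exceeding $\eta\sqrt N$. One can find in polynomial time two partitions $\{X_g\}$ and $\{X'_{g'}\}$ of the vertices, each into $M$ equal blocks, such that $W_{gg'}=\Pr(u_1\in X_g,\ u_r\in X'_{g'})$ satisfies*

$$\sum_{g,g'}|W_{gg'}-M^{-2}|\le\eta.\tag{4}$$

**Proof.** Choose $\{X_g\}$ arbitrarily. Identify the vertices with the field $\mathbb F_N$, and let $\{X'_{g'}\}$ be the image of this partition under a random affine bijection. Then

$$W_{gg'}=\sum_u\Pr(u_1\in X_g,\ u_r=u)\,\mathbf 1\{u\in X'_{g'}\}.$$

The coefficients are at most $1/N$ and sum to $1/M$. The indicators have mean $1/M$. They have nonpositive covariances, because the preimages of two distinct vertices form a uniform pair of distinct vertices. Thus $W_{gg'}$ has mean $M^{-2}$ and variance at most $1/(NM^2)$. The left side of (4) has expectation at most $M/\sqrt N\le\eta$, so it suffices to try all affine bijections. □

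**Proof of Proposition 1.** *Constants.* Write $\rho=\rho(\kappa)$. For $\sigma=\rho-1$, Equation (1) shows that $1+\sigma t+(\kappa-1)e^{-t}$ is minimized at $t=\rho$, where it equals $\rho(1+\sigma)$. Fix a rational $\sigma>0$ so close to $\rho-1$ that the minimum over $t\ge0$ still exceeds $\gamma(1+\sigma)$. Let $T=\gamma(1+\sigma)/\sigma$. Choose $r$ large and $\eta$ small so that

$$1+\sigma t+(\kappa-1)\big[(1-1/r)^{rt}-5\eta\big]>\gamma(1+\sigma)\qquad\forall t\in[0,T].\tag{5}$$

Take $\delta$ from Lemma 2, the graph from Lemma 1, and the blocks from Lemma 3. Balls of radius $r$ have at most $\Gamma=O(1)$ vertices. Each vertex has at most $V=O(1)$ views, which we number.

*Suppliers.* Color the vertices so that any two within distance $r$ of a common block, of either partition, have different colors. A vertex is that close to at most $2\Gamma$ blocks, and a block to at most $\Gamma N/M$ vertices. A greedy coloring $\chi$ therefore uses $O(N/M)=O(\sqrt N)$ colors.

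Create a supplier $(l,\chi_0,\nu)$ for every position $l$, color $\chi_0$, and number $\nu\le V$. The *carrier* of a token $(l,u,\beta)$ is the supplier $(l,\chi(u),\text{number of }\beta)$. Add one supplier $*$ with no setup costs. Thus $I=O(\sqrt N)$.

*Cells.* Call a pair of blocks *regular* if $0<W_{gg'}\le2M^{-2}$. There are $O(N)$ tests in total, so the list $\mathcal T_{gg'}$ of tests with endpoints in a regular pair has length $O(1)$. Fix a prime $Q=O(1)$ such that

$$2^{rV}Q^{-1/2}\le\eta,\qquad|\mathcal T_{gg'}|/Q\le\eta\quad\text{for all regular pairs.}\tag{6}$$

Zones are pairs $(g,s)$ and products are pairs $(g',s')$, with $s,s'\in\mathbb F_Q^3$. Hence $J=K=MQ^3=O(\sqrt N)$.

In a regular pair of blocks, a cell receives the test numbered $\langle s,s'\rangle\bmod|\mathcal T_{gg'}|$, where the inner product is read as an integer in $\{0,\dots,Q-1\}$. Its *cheap* suppliers are the carriers of the tokens accepted by this test. In every other cell, the only cheap supplier is $*$.

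*Costs.* Every demand is 0 or 2 with equal probability, with $h_{jk}=1$ and $p_{jk}=\kappa$. Set $c_{ijk}=0$ for cheap suppliers and $c_{ijk}=\kappa$ for the others. Set $f_i=0$, $\alpha_{ijk}=1$, and $U_i=2JK$. A cell then costs 1 if a cheap supplier is available. Otherwise it is *uncovered* and costs $\kappa$. Capacities are ample, and (2) holds with unit weights.

For $i=(l,\chi_0,\nu)$, $j=(g,s)$, and $k=(g',s')$, let

$$e_{ij}=\frac{\sigma K}{2r}\Pr\big(\chi(u_l)=\chi_0\mid u_1\in X_g\big),\qquad d_{ik}=\frac{\sigma J}{2r}\Pr\big(\chi(u_l)=\chi_0\mid u_r\in X'_{g'}\big).\tag{7}$$

At most one vertex near a block has color $\chi_0$, so each probability in (7) is at most $M/N$. The setup costs are therefore $O(1)$. This proves parts 1 and 3. Put $Z^*=(1+\sigma)JK$.

*Satisfiable formulas.* A satisfying labeling induces a view $\beta_u$ at every vertex. Hire all suppliers. Each zone and each product sets up $*$ and the carriers of all tokens $(l,u,\beta_u)$ with $u$ within distance $r$ of its block. It uses at most one supplier for each position and color, so total setup cost is at most $\sigma JK$.

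In any test, the $r$ induced views have the same trace. The function $H$ maps that trace to some position $l$, and the carrier of $(l,u_l,\beta_{u_l})$ is both cheap and available. All cells are covered, and $Z_P\le Z^*$.

*Unsatisfiable formulas.* Take any plan; we may assume that all suppliers are hired. Define $\mathcal A(u)$ by choosing a uniform zone in the block $X_g$ containing $u$ and returning all tokens whose carriers have a lane to that zone. Define $\mathcal B(u)$ in the same way from the products. Let $t$ be the spend of this strategy.

The zone chosen for $u_1$ is uniform. Given that zone, the walk is uniform subject to $u_1\in X_g$. By (7), the lane setups therefore cost at least $(\sigma JK/2r)\sum_l\mathbb E|A_l|$. The same argument applies to products, so total setup cost is at least $\sigma tJK$. If $t>T$, this already exceeds $\gamma Z^*$. Assume that $t\le T$.

For a test $\tau\in\mathcal T_{gg'}$, let $R_\tau$ be the set of pairs $(s,s')$ for which no carrier of an accepted token is available to the cell $((g,s),(g',s'))$. Let $m_{gg'}$ be the average density of $R_\tau$ over $\mathcal T_{gg'}$, or 0 if this list is empty. The strategy misses with probability $\sum_{g,g'}W_{gg'}m_{gg'}$.

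A test accepts at most $rV$ tokens. Grouping zones by which of their carriers they open, we can write $R_\tau$ as a disjoint union of at most $2^{rV}$ product sets. For any product set $R\subseteq\mathbb F_Q^3\times\mathbb F_Q^3$ and any $a\in\mathbb F_Q$,

$$\Big|\Pr\big((s,s')\in R,\ \langle s,s'\rangle=a\big)-\tfrac1Q\Pr\big((s,s')\in R\big)\Big|\le Q^{-3/2}.$$

This is Lindsey's lemma. It follows by expanding the indicator of $\langle s,s'\rangle=a$ in additive characters, since each nontrivial character gives a $Q^3\times Q^3$ matrix of operator norm $Q^{3/2}$.

Sum this bound over $a$ and over the product sets of the corresponding test. The uncovered fraction in a regular pair is then within $2^{rV}Q^{-1/2}$ of the mean density of $R_\tau$, where $\tau$ is the test numbered $a\bmod|\mathcal T_{gg'}|$ for uniform $a$. That mean is within $|\mathcal T_{gg'}|/Q$ of $m_{gg'}$. By (6), the uncovered fraction in the pair is at least $m_{gg'}-2\eta$.

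Every irregular pair has $W_{gg'}\le2|W_{gg'}-M^{-2}|$. By (4) and Lemma 2, the overall uncovered fraction is thus at least

$$\sum_{\text{regular}}M^{-2}m_{gg'}-2\eta\ \ge\ \Pr(\text{miss})-4\eta\ \ge\ (1-1/r)^{rt}-5\eta.$$

By (5), the plan costs more than $\gamma Z^*$. □

## 4. Heuristics and Upper Bounds

We now show that neither the ratio nor the square root in Proposition 1 can be substantially improved under SH.

### 4.1. LP-Based Heuristic

The first bound is standard randomized rounding, included to locate the threshold.

**Proposition 2.** *Fix $\gamma>\rho(\kappa)$. For $\kappa$-balanced instances with ample capacities, a plan of cost at most $\gamma Z_P$ can be found in polynomial time.*

**Proof.** We may assume that $\gamma$ is rational. Relax the binary variables to $[0,1]$. Minimize their cost plus $\sum_{j,k}\sum_{i=0}^Iq_{ijk}s_{ijk}$, subject to

$$s\ge0,\qquad\sum_{i=0}^Is_{ijk}=1,\qquad s_{ijk}\le z_i,\ v_{ij},\ w_{ik}\quad(i\ge1).$$

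The optimum is at most $Z_P$. Draw an independent threshold for each supplier, uniform on $(0,1/\gamma]$, and set to 1 exactly those variables of the supplier that reach it. Expected hiring and setup costs are at most $\gamma$ times their LP cost.

Fix a cell, and let $s(t)=\sum_{i\ge1:\,q_{ijk}\le t}s_{ijk}$. Its LP cost is $\int_0^{q_{0jk}}(1-s(t))\,dt\ge a_jb_k$. The probability that no supplier with $q_{ijk}\le t$ is available is at most

$$e^{-\gamma s(t)}\le1-s(t)+e^{-\gamma}s(t).$$

Since $s(t)=0$ for $t<a_jb_k$, the expected cost of the cell exceeds its LP cost by at most $(\kappa-1)e^{-\gamma}a_jb_k\le(\gamma-1)a_jb_k$. Expected total cost is therefore at most $\gamma Z_P$. Each supplier has at most $J+K+2$ outcomes, so the method of conditional expectations makes the procedure deterministic. □

### 4.2. Test-Assortment Heuristic

The second heuristic plans a small sample of products exhaustively, chooses lanes to suit the sample, and then plans all products. This follows the exhaustive sampling method for dense problems (Arora et al. 1999, Aaronson et al. 2014, Yaroslavtsev 2014). The additional difficulty is that capacities must be respected exactly. We handle it through capacity prices, in the spirit of Devanur and Hayes (2009).

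Rescale costs and weights so that $\sum_ja_j=\sum_kb_k=1$. Then $Z_P\ge1$ by (2). Fix the hired suppliers. In this subsection, $A_j$ denotes the suppliers with a lane to zone $j$, and $B_k$ those set up for product $k$.

Take product weights $\omega_k\ge0$ with $\sum_k\omega_kb_k=1$. Multiply the cost and capacity use of each cell $(j,k)$ by $\omega_k$. Let $F_\omega(A,B)$ be the lane setup cost plus the least total cell cost that respects capacities. Unit weights give the true cost $F_{\mathbf 1}$, excluding hiring and product setups.

An *option* for a cell is either to ship nothing or to ship some $y\in Y_{jk}$ from one available supplier. By convexity, a mixture of options yields shipments with the same capacity use and no greater cost. Conversely, shipments totaling at most $\max Y_{jk}$ are represented at equal cost by choosing the supplier in proportion to its shipment and, independently, the quantity from the two adjacent breakpoints. Thus $F_\omega$ is the value of a linear program over mixtures of options.

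**Lemma 4.** *Given a $\kappa$-balanced instance, $B$, $\omega$, and $\eta\in(0,1)$, one can minimize $F_\omega(\cdot,B)$ to additive error $\eta$ in time $2^{O(\kappa I^2/\eta)}$ times a polynomial. The same holds with zones and products interchanged.*

**Proof.** At most $\kappa I/\eta$ zones have $a_j>\eta/(\kappa I)$. Enumerate their sets $A_j$. Allow each other zone a distribution over its at most $2^I$ sets, with a separate mixture of options for each set. Minimizing expected cost subject to the capacities is a linear program of size $2^I$ times a polynomial. For the correct enumeration, its value is at most $\min_AF_\omega(A,B)$.

Freeze the mixtures within each set, and reoptimize the distributions to a basic solution. There are $J+I$ constraints, so at most $I$ zones use more than one set. Give these zones the empty set. This frees capacity, and each such zone costs $\sum_k\omega_kq_{0jk}\le\kappa a_j\le\eta/I$. □

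**Lemma 5.** *In a $\kappa$-balanced instance, draw $m$ products independently with probabilities $b_k$. Let $\omega_k$ be the number of draws of $k$ divided by $mb_k$. There is an absolute constant $C_0$ such that, for every fixed $B$,*

$$\mathbb E\max_A|F_\omega(A,B)-F_{\mathbf 1}(A,B)|\le C_0\kappa\sqrt{I/m}.$$

**Proof.** For prices $\pi\in\mathbb R_+^I$, put

$$q_{ijk}(\pi_i)=\min_{y\in Y_{jk}}\{(c_{ijk}+\pi_i\alpha_{ijk})y+S_{jk}(y)\},$$

$$G_{jk}(A_j,\pi)=\min\Big\{q_{0jk},\ \min_{i\in A_j\cap B_k}q_{ijk}(\pi_i)\Big\}.$$

By linear programming duality,

$$F_\omega(A,B)=\sum_j\sum_{i\in A_j}e_{ij}+\sup_{\pi\ge0}\Big\{\sum_{j,k}\omega_kG_{jk}(A_j,\pi)-\sum_i\pi_iU_i\Big\}.$$

Let $P$ be the sampling distribution and $\hat P$ the empirical one. Since $0\le G_{jk}/b_k\le\kappa a_j$, the maximum in the lemma is at most

$$\sum_j\int_0^{\kappa a_j}\sup_{A_j,\pi}\big|(\hat P-P)\{k:G_{jk}(A_j,\pi)>tb_k\}\big|\,dt.\tag{8}$$

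Fix $j$ and $t$. Each set in (8) is the intersection of the fixed set $\{k:q_{0jk}>tb_k\}$ with sets $E_1,\dots,E_I$. Here $E_i=\{k:i\notin B_k\text{ or }q_{ijk}(\pi_i)>tb_k\}$ if $i\in A_j$, and $E_i=K$ otherwise. For each $i$, the possible sets $E_i$ form a chain.

If a set $X$ is shattered by this family, then for each $k\in X$ some $E_i$ meets $X$ in exactly $X\setminus\{k\}$. Different $k$ require different chains, so the VC dimension is at most $I$. For any family of VC dimension at most $I$, we have $\mathbb E\sup|\hat P-P|\le C_0\sqrt{I/m}$ (Vershynin 2018, Theorem 8.3.23). Substituting in (8) proves the claim. □

**Algorithm 1. Test-Assortment Heuristic**

1. Set $\eta=\epsilon/4$ and $m=\lceil(12C_0\kappa/\epsilon)^2I\rceil$. Draw the sample and form $\omega$.
2. For every set of hired suppliers and every choice of $B_k$ on the sampled products:
   - Obtain lanes $\hat A$ from Lemma 4 with weights $\omega$.
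   - Fix $\hat A$, and obtain setups $\hat B$ for all products from the interchanged Lemma 4 with unit weights.
   - Compute optimal shipments for $(\hat A,\hat B)$.
3. Return the cheapest plan found.

**Proposition 3.** *Let $\epsilon\in(0,1)$. On $\kappa$-balanced instances with arbitrary capacities, Algorithm 1 runs in time $2^{O(\kappa^2I^2/\epsilon^2)}$ times a polynomial. Its plan is always feasible and costs at most $(1+\epsilon)Z_P$ with probability at least $2/3$.*

**Proof.** There are at most $2^{I+Im}$ iterations, which gives the running time. Feasibility holds because shipments are computed in the original instance.

Fix an optimal plan $(z^*,A^*,B^*)$. By Lemma 5 and Markov's inequality, with probability at least $2/3$ the functions $F_\omega(\cdot,B^*)$ and $F_{\mathbf 1}(\cdot,B^*)$ differ by at most $\eta$ everywhere. Consider the iteration that uses $z^*$ and agrees with $B^*$ on the sample. Since $F_\omega$ depends only on the sampled products,

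$$F_{\mathbf 1}(\hat A,B^*)\le F_{\mathbf 1}(A^*,B^*)+3\eta.$$

Replacing $B^*$ by $\hat B$ raises total cost by at most $\eta$. The plan therefore costs at most $Z_P+\epsilon\le(1+\epsilon)Z_P$. □

## 5. Computational Implications

Together, these bounds determine the trade-off between accuracy and time.

**Corollary 1.** *Fix a rational $\kappa>1$, and consider $\kappa$-balanced instances with ample capacities. Every ratio $\gamma>\rho(\kappa)$ is attainable in polynomial time. Every fixed $\gamma\in(1,\rho(\kappa))$ is attainable in randomized time $2^{O(I^2)}$ times a polynomial. Under SH, no such $\gamma$ is attainable in time $2^{O(I^{2-\zeta})}$ times a polynomial for any $\zeta\in(0,1)$, and neither is a lower bound $LB$ with $Z_P/\gamma\le LB\le Z_P$.*

**Proof.** The upper bounds are Propositions 2 and 3. On the instances of Proposition 1, comparing the cost of a $\gamma$-approximate plan with $\gamma Z^*$ decides satisfiability. So does comparing $LB$ with $Z^*$. Since $I^{2-\zeta}=O(n^{1-\zeta/3})$, either algorithm would contradict SH. □

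The last assertion covers every Lagrangian or convex programming bound computable within that time. Moreover, the barrier does not require extreme unit costs.

**Corollary 2.** *Suppose that capacities are ample, every demand is 15 or 25 with equal probability, $h_{jk}=5$, $p_{jk}=50$, and $c_{ijk}\in\{7,15\}$. Any fixed positive gap is attainable in randomized time $2^{O(I^2)}$ times a polynomial. Under SH, a gap of 27% cannot be guaranteed in time $2^{O(I^{2-\zeta})}$ times a polynomial for any $\zeta\in(0,1)$.*

**Proof.** Here $q_{ijk}\in\{200,400\}$ and $q_{0jk}=1000$, so Proposition 3 applies with $\kappa=5$. For the lower bound, take the instance of Proposition 1 with $\kappa=2$. Insert these cell data, multiply setup costs by 200, and set $U_i=25JK$. Supplier $*$ can be made available everywhere for free, so a covered cell costs 200 and an uncovered cell costs 400. The optimum is multiplied by 200, and $\rho(2)>1.27$. □

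The mean demand and inventory costs in Corollary 2 are the central values in Table 1 of Georgiadis and Rajaram (2013), and both marginal costs lie in the corresponding range. Our setup costs and problem sizes are larger than theirs. The result concerns worst cases and does not conflict with their average gap on random instances.

Finally, we examine the role of the two setups. If capacities are ample and all $d_{ik}=0$, enumerating the hired suppliers and then each zone's lanes solves the RPP in time $4^I$ times a polynomial. Even when both kinds of setup occur, the threshold can be beaten if they occur at different suppliers.

**Proposition 4.** *Consider 2-balanced instances with ample capacities in which each supplier has either no product setup costs or no lane setup costs. A plan of expected cost at most $\frac65Z_P$ can be found in time $2^{O(I)}$ times a polynomial.*

**Proof.** Enumerate the hired suppliers. Zones choose among those with no product setup costs, and products choose among the rest. Give each zone and each product a distribution over subsets.

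For a cell and a level $t$, let $x$ and $x'$ be the probabilities that its zone and its product, respectively, choose no supplier with $q_{ijk}\le t$. Charge the cell

$$a_jb_k+\int_{a_jb_k}^{q_{0jk}}(x+x'-1)^+\,dt.$$

Minimizing these charges plus expected hiring and setup costs is a linear programming relaxation of size $2^I$ times a polynomial.

Draw one subset independently for every zone and product. With probability $1/5$, all zones add a second independent draw. With a disjoint probability $1/5$, all products do so. Expected setup costs grow by a factor of at most $6/5$. With $\bar x=(x+x')/2$, the probability that no supplier of cost at most $t$ is available is

$$\tfrac35xx'+\tfrac15xx'(x+x')\le\tfrac35\bar x^2+\tfrac25\bar x^3\le\tfrac15+\tfrac65(2\bar x-1)^+.$$

The last inequality holds at $\bar x=0,\frac12,1$, and hence everywhere by convexity. Integrating, and using $q_{0jk}-a_jb_k\le a_jb_k$, bounds the expected cost of the cell by $6/5$ of its charge. □

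## 6. Conclusions

For balanced retail planning with ample capacities, finitely supported demands, and no minimum throughputs, we have shown under SH that there is a single threshold. Ratios above $\rho(\kappa)$ take polynomial time. Every fixed ratio between 1 and $\rho(\kappa)$ takes time exponential in $I^{2-o(1)}$, and randomized time exponential in $I^2$ suffices. The difficulty lies in coordinating each supplier's products with its lanes, and it remains when supplier selection is free.

Several questions are left open. First, when capacities bind, both time bounds still hold below $\rho(\kappa)$, but we have not determined the time needed above it. Second, Algorithm 1 relies on being able to withdraw shipments, so it does not cover positive minimum throughputs. Third, our hard instances use marginal costs that depend on all three indices. We do not know whether the threshold persists when $c_{ijk}$ is the sum of a production cost and a shipping cost.
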